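# A Short Proof of the Longsine–McCormick Rate Bound for Simultaneous Rayleigh-Quotient Minimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Longsine and McCormick bounded the asymptotic rate of a simultaneous gradient method for $Ax=\lambda Bx$, with $A$ and $B$ real symmetric and $B$ positive definite. Their theorem assumes that the $p$ iterates converge to the first $p$ eigenvectors and that $\lambda_p<\lambda_{p+1}$. A short, elementary proof is given under the same hypotheses and with the same constant, multiple eigenvalues included. Orthogonality of the Ritz residual locates the limiting direction of the error, and one trial step in that direction gives the bound. Their convergence theorem for $B=I$ is also proved briefly, but only under the added hypothesis that the residuals tend to zero.

## I. INTRODUCTION

We consider the computation of the $p$ smallest eigenvalues of

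$$Ax=\lambda Bx \tag{1}$$

for a real symmetric pair $A,B$ with $B$ positive definite. The method SIRQIT-G of Longsine and McCormick [1] alternates a Ritz projection with a gradient step on each of $p$ vectors. The principal result of their analysis [1, Theorem 2] bounds the factor by which a gradient step asymptotically reduces the error in the $j$th eigenvalue, provided that the iterates converge to the first $p$ eigenvectors and $\lambda_p<\lambda_{p+1}$. Our purpose is to give a simpler proof of that theorem in full.

The original proof has four parts:

1. a comparison of pairs of Ritz vectors, with a separate argument for multiple eigenvalues;
2. an asymptotic expansion of the optimal step size;
3. a block-matrix reduction of the resulting quotient;
4. two maximum problems, one of them the Kantorovich inequality, solved by Lagrange multipliers.

We replace the first part by a passage to the limit in $X^Tg=0$, the orthogonality of a Ritz residual to the current subspace. We then avoid the other three by never computing the optimal step. In the limit the error is a quadratic polynomial in the step size, and its value at one explicit point gives the required constant. Nothing is used beyond compactness and the basic spectral theory of symmetric matrices.

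Several ingredients have precedents. Replacing the Rayleigh quotient near an eigenvector by the quadratic form of $A-\lambda B$ underlies Samokish's single-vector estimate [2] (cf. [3], [4]). Comparing an optimal step with a fixed one is classical; see [5, §1.3]. Residual orthogonality is a standard tool for bounding errors of Ritz vectors (cf. [6]), and the fact that we extract from it is the essential content of [1, Lemma 5]. Later work includes a concise proof of a sharp single-vector bound [7] and estimates for the Ritz values of block preconditioned gradient methods [8]–[10]. Those results concern other iterations and other constants, and we know of no proof of the theorem treated here besides the original one. Our contributions are the limiting argument of Lemma 1 and the damped trial step of Lemma 2.

The method is recalled in Sec. II. Section III is a supplement on the convergence theorem for $B=I$ [1, Theorem 1], which we obtain only under the added hypothesis that the residuals tend to zero. The rate theorem is proved in Sec. IV, which does not depend on Sec. III.

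## II. THE SIMULTANEOUS GRADIENT METHOD

Let $A$ and $B$ have order $n$, and let $1\leqslant p<n$. Our notation follows [1]:

- $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ lists the eigenvalues of (1) in nondecreasing order.
- $U=(u_1,\dots,u_n)$ satisfies $AU=BU\Lambda$ and $U^TBU=I$.
- $U=(U_1\ \ U_2)$ and $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$ are split after the index $p$.
- $(x,y)_B=x^TBy$, with norm $\|\cdot\|_B$, while $\|\cdot\|$ is the Euclidean or spectral norm.
- $R(x)=x^TAx/x^TBx$ is the Rayleigh quotient.

Given an $n\times p$ matrix $X=X^{(i)}$ with $X^TBX=I$, one iteration of SIRQIT-G produces $X^+=X^{(i+1)}$ as follows. Columns are denoted by the corresponding lowercase letters.

(i) Choose an orthogonal $Q$ so that $Y=XQ$ satisfies $Y^TAY=D=\operatorname{diag}(d_1,\dots,d_p)$, with $d_1\leqslant\dots\leqslant d_p$.

(ii) Form the residuals $G=AY-BYD$.

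(iii) For $k=1,\dots,p$ in turn, put

$$\hat g_k=g_k-\sum_{l<k}(g_k,x_l^+)_B\,x_l^+,\qquad z_k=y_k-s_k\hat g_k, \tag{2}$$

where $s_k$ minimizes $R(y_k-s\hat g_k)$ over real $s$, and $s_k=0$ if $\hat g_k=0$. Obtain $x_k^+$ by $B$-orthonormalizing $z_k$ against $x_1^+,\dots,x_{k-1}^+$.

We consider infinite sequences generated in this way, and usually omit the superscript $(i)$. As in the rate analysis of [1], $z_k$ is the vector before orthonormalization.

Two observations will be needed. First, $Y^TG=D-D=0$, so that

$$X^TG=0. \tag{3}$$

Second, replacing $A$ by $A-\lambda B$ subtracts $\lambda$ from $R$ and from every eigenvalue, and changes none of the vectors above. We may therefore shift any one eigenvalue to zero.

## III. A CONVERGENCE RESULT

As in [1], which adapts an argument of Faddeev and Faddeeva [11], the idea is that the component along $u_1$ cannot decay near a wrong limit. We measure that component for the whole subspace at once.

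**THEOREM 1.** *Let $B=I$, $\lambda_1<\lambda_2$, and $u_1^TX^{(0)}\neq0$. Suppose in addition that $G^{(i)}\to0$. Then, up to sign, $y_1^{(i)}$ and $x_1^{(i)}$ converge to $u_1$.*

*Proof.* Shift so that $\lambda_1=0$, and let $S=\operatorname{diag}(s_1,\dots,s_p)$. By (2) and induction, $z_1,\dots,z_k$ span the same space as the first $k$ columns of $Y-GS$. Since $Y^TG=0$, the vector $y_k$ is orthogonal to $z_1,\dots,z_{k-1}$, and hence to $\hat g_k$. Also $y_k^TA\hat g_k=g_k^T\hat g_k=\|\hat g_k\|^2$. If $\hat g_k\neq0$, then $z_k$ is the lower Ritz vector in $\operatorname{span}(y_k,\hat g_k)$, and its two Ritz equations are

$$d_k-R(z_k)=s_k\|\hat g_k\|^2,\qquad s_k\,[R(\hat g_k)-R(z_k)]=1. \tag{4}$$

In particular, every $s_k$ is nonnegative.

The matrix $V=(Y-GS)(I+SD)^{-1}$ has the same range as $Y^+=Y^{(i+1)}$. From $u_1^TG=-u_1^TYD$ we get $u_1^TV=u_1^TY$, and so

$$\|u_1^TY\|=\|u_1^TY^+(Y^+)^TV\|\leqslant\|u_1^TY^+\|\,\|V\|. \tag{5}$$

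Thus $u_1^TY$ never vanishes.

Since $0\leqslant d_1^+\leqslant R(x_1^+)\leqslant d_1$, both $R(y_1)$ and $R(x_1)$ tend to some $\delta\geqslant0$. Suppose that $\delta>0$. Then $GD^{-1}\to0$. Write $V=Y(I-T)-GD^{-1}T$, where $T=SD(I+SD)^{-1}$ is diagonal with entries in $[0,1]$. Once $\|GD^{-1}\|\leqslant1$, every vector $c$ satisfies

$$\|Vc\|^2\leqslant\|(I-T)c\|^2+\|Tc\|^2\leqslant\|c\|^2 .$$

By (5), the positive numbers $\|u_1^TY\|$ are then nondecreasing. This contradicts $u_1^TY=-u_1^TGD^{-1}\to0$. Hence $\delta=0$, and the conclusion follows because $R(x)\geqslant\lambda_2[1-(u_1^Tx)^2]$ for unit vectors $x$. ■

**REMARK 1.** Theorem 1 of [1] is stated without the hypothesis $G\to0$. That property is inferred in [1, Remark 4] from $\hat g_k\to0$ and then used in the proof. We have not been able to justify the inference in general, so our Theorem 1 is weaker than the statement printed there.

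The hypothesis does hold if $s_1,\dots,s_{p-1}$ remain bounded. Indeed, the $z_k$ are mutually orthogonal, so by (4) each iteration lowers $\operatorname{tr}D$ by

$$\sum_k s_k\|\hat g_k\|^2\geqslant(\lambda_n-\lambda_1)^{-1}\sum_k\|\hat g_k\|^2 .$$

Hence $\hat g_k\to0$. For $l<k$ we then have $g_k^Tz_l=-s_l\,g_k^T\hat g_l\to0$ and $\|z_l\|\geqslant1$, and (2) gives $g_k\to0$.

## IV. RATES OF CONVERGENCE

We return to general positive definite $B$. Fix $j\in\{1,\dots,p\}$, let $W=(u_j,\dots,u_p)$ and $\Delta=\operatorname{diag}(\lambda_j,\dots,\lambda_p)$, and define

$$C=(\Lambda_2-\lambda_jI)^{1/2}\,U_2^TB^2U_2\,(\Lambda_2-\lambda_jI)^{1/2},$$

$$\Gamma=(\Lambda_2-\lambda_jI)^{1/2}\,U_2^TB^2W(\Delta-\lambda_jI)W^TB^2U_2\,(\Lambda_2-\lambda_jI)^{1/2}.$$

These are the matrices $C_{22}^{(j)}$ and $\Gamma^{(j)}$ of [1]. The matrix $\Gamma$ is nonnegative definite, and $C$ is positive definite when $\lambda_p<\lambda_{p+1}$.

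**THEOREM 2** (Longsine and McCormick). *Suppose that $X^{(i)}\to U_1$ and $\lambda_p<\lambda_{p+1}$. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $C$, let $\rho$ be the largest eigenvalue of $\Gamma w=\rho C^2w$, and put*

$$r_1=\left(\frac{\mu_{\max}-\mu_{\min}}{\mu_{\max}+\mu_{\min}}\right)^2,\qquad r_2=\frac{\rho}{1+\rho}.$$

*Then*

$$\limsup_{i\to\infty}\left|\frac{R(z_j^{(i)})-\lambda_j}{R(y_j^{(i)})-\lambda_j}\right|\leqslant r_1+r_2-r_1r_2. \tag{6}$$

*If $B=I$, then $r_2=0$ and*

$$r_1=\left(\frac{\lambda_n-\lambda_{p+1}}{\lambda_n+\lambda_{p+1}-2\lambda_j}\right)^2 .$$

The upper limit is taken over those $i$ for which the quotient is defined. If there are only finitely many, there is nothing to prove.

The proof uses two lemmas, for which we first normalize the error. Shift so that $\lambda_j=0$, which leaves $C$, $\Gamma$, and (6) unchanged. Drop the subscript $j$ from $y_j$, $z_j$, $g_j$, and $\hat g_j$. When $R(y)\neq0$ we can write

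$$y=v+\varepsilon e,\qquad Av=0,\quad \varepsilon>0,\quad \|e\|=1,$$

with $e$ $B$-orthogonal to the null space of $A$. Choose a subsequence along which the absolute quotient in (6) tends to its upper limit, finite or not, and along which $e$ tends to a unit vector $h$. All limits below are taken along this subsequence. The vector $h$ is also $B$-orthogonal to the null space of $A$, so $Ah\neq0$.

**LEMMA 1.** *Under the hypotheses of Theorem 2, $\varepsilon\to0$, $h\in\operatorname{span}(U_2)$, and*

$$\hat g/\varepsilon\to q:=(WW^T+U_2U_2^T)BAh .$$

*Proof.* Since $X\to U_1$, we have $X^TAX\to\Lambda_1$. Therefore $R(y)=d_j\to0$ and $G=[AX-BX(X^TAX)]Q\to0$. It follows that $\varepsilon Ae=g+R(y)By\to0$, and so $\varepsilon\to0$. Now $R(y)=\varepsilon^2e^TAe$, whence

$$g/\varepsilon=Ae-\varepsilon(e^TAe)By\to Ah .$$

Dividing $X^Tg=0$ by $\varepsilon$ and passing to the limit gives $U_1^TAh=0$, that is,

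$$\lambda_k\,(u_k,h)_B=0,\qquad k=1,\dots,p.$$

If $\lambda_k=0$, then $(u_k,h)_B=0$ by construction. Thus $h$ is $B$-orthogonal to all of $u_1,\dots,u_p$, and lies in $\operatorname{span}(U_2)$.

Finally, $x_l^+\to u_l$ in (2), so

$$\hat g/\varepsilon\to Ah-\sum_{l<j}(Ah,u_l)_B\,u_l=\sum_{l\geqslant j}(Ah,u_l)_B\,u_l=q. \qquad ■$$

**LEMMA 2.** *With $h$ and $q$ as in Lemma 1, the quadratic $\varphi(s)=(h-sq)^TA(h-sq)$ is nonnegative, and its constant term and its coefficient of $s^2$ are positive. Moreover,*

$$\varphi(s_0)\leqslant(r_1+r_2-r_1r_2)\,\varphi(0)\qquad\text{for}\quad s_0=\frac{t}{1+\rho},\quad t=\frac{2}{\mu_{\max}+\mu_{\min}} .$$

*Proof.* Write $h=U_2\Lambda_2^{-1/2}w$ with $w\neq0$. Then $Ah=BU_2\Lambda_2^{1/2}w$, so

$$h-sq=U_2\Lambda_2^{-1/2}(w-sCw)-sW\bigl(W^TB^2U_2\Lambda_2^{1/2}w\bigr).$$

Because $U_2^TAU_2=\Lambda_2$, $W^TAW=\Delta$, and $W^TAU_2=0$, we obtain

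$$\varphi(s)=\|w-sCw\|^2+s^2\,w^T\Gamma w. \tag{7}$$

This proves the first assertion. For the second, use $w^T\Gamma w\leqslant\rho\|Cw\|^2$, $1/(1+\rho)=1-r_2$, and $\|I-tC\|^2=r_1$:

$$\begin{aligned}
\varphi(s_0)&\leqslant\|w\|^2-2s_0\,w^TCw+(1+\rho)s_0^2\,\|Cw\|^2\\
&=r_2\|w\|^2+(1-r_2)\,\|w-tCw\|^2\\
&\leqslant[\,r_2+(1-r_2)r_1\,]\,\|w\|^2 .
\end{aligned}$$

Since $\|w\|^2=\varphi(0)$, this is the stated bound. ■

*Proof of Theorem 2.* Put $\varphi_i(s)=(e-s\hat g/\varepsilon)^TA(e-s\hat g/\varepsilon)$. By Lemma 1, the coefficients of $\varphi_i$ tend to those of $\varphi$, and $\hat g\to0$. In particular, $R(y)=\varepsilon^2\varphi_i(0)>0$ for large $i$. Since $Av=0$ and $\|y\|_B=1$,

$$\frac{R(y-s\hat g)}{R(y)}=\frac{\varphi_i(s)}{\varphi_i(0)\,\|y-s\hat g\|_B^2}\longrightarrow\frac{\varphi(s)}{\varphi(0)}, \tag{8}$$

uniformly for $s$ in any bounded interval. The line search gives $R(z)\leqslant R(y-s_0\hat g)$, so Lemma 2 yields

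$$\limsup\frac{R(z)}{R(y)}\leqslant r_1+r_2-r_1r_2 .$$

The absolute value in (6) also requires a lower bound. As $\varphi$ has a positive coefficient of $s^2$, there is an $M$ such that $\varphi_i(s)>0$ for all $|s|>M$ and all large $i$. For $|s|\leqslant M$, the convergence in (8) is uniform and the limit is nonnegative. Hence $\liminf R(z)/R(y)\geqslant0$, whatever the step sizes may be, and (6) follows.

If $B=I$, then $U$ is orthogonal. Thus $C=\Lambda_2-\lambda_jI$ and $\Gamma=0$, which gives the stated values of $r_1$ and $r_2$. ■

**REMARK 2.** Any fixed trial step may be used in (8). By (7), under the hypotheses of Theorem 2 the right side of (6) can therefore be replaced by

$$\min_s\,\bigl\|(I-sC)^2+s^2\Gamma\bigr\| .$$

The estimate in Lemma 2 holds for every $w$, so this number is at most $r_1+r_2-r_1r_2$.
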